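# Three Segments Suffice: Likelihood Guarantees and the Bayes Rate for Exact Ternary Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down segmentation decodes a hidden Markov model (HMM) by fitting the best path with at most $c$ segments, cutting the data at its change points, and repeating this on each piece. The case $c=3$ underlies the QATS procedure of Mösching, Li and Munk, whose analysis covers two states and noiseless data. It was not known whether this recursion approximates a global criterion, or whether its risk is small.

We answer both questions when the local fits are computed exactly. For all data and every superadditive segment cost, the output is at least as good as any segmentation whose cuts are charged $\rho_c$ times the penalty. The best factors satisfy $\rho_2=\infty$, $\rho_3=5$ and $2+1/(c-2)\le\rho_c\le2+3/(c-2)$ for $c\ge3$. For the QATS recursion with symmetric transitions, which also conditions on the previous state, the factor is at most $6$. For a fixed number of states, fixed regular emission densities and exit probabilities of order $p\ge1/n$, this recursion misclassifies $O(np)$ of the $n$ states in expectation. This is the order of the Bayes risk. Exactness matters: in a Gaussian model with at least three states and bounded Bayes risk, QATS with optimistic search makes at least of order $\sqrt n$ errors in expectation.

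## 1 Introduction

In a hidden Markov model, a Markov chain $X_1,\dots,X_n$ on $\{1,\dots,m\}$ is seen only through observations $Y_1,\dots,Y_n$. Given the chain, the observations are independent, and $Y_t$ has density $f_{X_t}$. Decoding is the task of estimating the hidden path. When the chain rarely moves, this amounts to finding a few change points in a long sequence, and it is natural to look for them by divide and conquer.

Mösching, Li and Munk (2023) built Quick Adaptive Ternary Segmentation (QATS) on this idea. Their simulations show an accuracy close to that of the classical decoders. They point out, however, that the resulting path maximizes no explicit score and that its greedy construction obstructs a statistical analysis. They leave risk bounds to future work, and mention that more than three segments could be used. The present article takes up these three points.

We write $\ell{:}r$ for the interval $\{\ell,\dots,r\}$ and $\#I$ for the size of a set $I$. For a path $x$, we write $x_I$ for its restriction to $I$ and $|x|$ for its number of jumps, so that $x$ has $|x|+1$ segments. The number of positions at which two paths differ is $d(x,x')$. Emission densities are assumed positive.

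### 1.1 Global criteria and the Bayes risk

The Viterbi (1967) path maximizes the complete likelihood $\Lambda(x)$, the joint density of path and observations. Call the model *symmetric* if $X_1$ is uniform and the chain leaves its state with probability $p<1/2$, moving to a uniformly chosen other state. Then
$$-\log\Lambda(x)=\text{const}+\sum_{t=1}^n g_t(x_t)+\lambda|x|,\qquad g_t(i):=-\log f_i(y_t),\tag{1}$$
with $\lambda=\log\{(m-1)(1-p)/p\}$. Penalized criteria of this kind are also standard in change point analysis, where they are minimized by dynamic programming (Killick et al., 2012).

The smallest possible expected number of misclassified states is the Bayes risk. For slow chains it is $O(np)$ (Shue et al., 2000). Kaddouri and Ndaoud (2026) describe its dependence on the signal strength for two Gaussian states, using sliding-window decoders.

### 1.2 Greedy segmentation methods

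Binary segmentation (Scott and Knott, 1974; Vostrikova, 1981) makes one cut at a time and can miss a segment that lies between two similar ones. Circular binary segmentation (Olshen et al., 2004) therefore makes two cuts; see Fang et al. (2020) for its false positive rate. Other remedies search over many auxiliary intervals (Fryzlewicz, 2014; Kovács et al., 2023). Their consistency theory concerns specific models with sufficiently separated changes.

Guarantees that hold for all data are known for approximate dynamic programs (Guha et al., 2006; Tatti, 2019) and for bottom-up merging under squared loss (Acharya et al., 2015). Two results are closer to ours. For two states, Csűrös (2004) showed that optimal segment sets can be built greedily, one interval at a time. For histograms under squared loss, Indyk et al. (2012) showed that greedily overwriting intervals competes with the best fit, at the price of a logarithmic factor in the number of pieces.

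### 1.3 Our contribution

We study the recursion with exact local fits and obtain three results.

1) *A sharp comparison with the global optimum.* For every superadditive cost, ternary segmentation is as good as the optimal segmentation with five times the penalty. Nothing is lost in the data term, and five cannot be improved. No finite factor works for two segments, while additional segments reduce the factor only towards two (Theorem 3.1). For the QATS recursion with symmetric transitions, the factor is at most six for any number of states (Theorem 3.2).

2) *The Bayes rate.* For any fixed number of states and fixed regular emissions, exact QATS makes a bounded expected number of errors per change of a slow chain (Theorem 3.5). There is no logarithmic loss and no condition on the spacing of the changes.

3) *The price of optimistic search.* The approximate search in the published algorithm loses this property. This already happens in the Gaussian simulation model of Mösching et al. (2023) with $m\ge3$ (Proposition 3.6).

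The difficulty is that cuts are never undone. With more than two states, an early cut may separate two states that are both wrong, and such cuts could accumulate over the levels of the recursion. We show that they do not.

Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their limits. Proofs are given in the appendices.

## 2 Description of the procedures

### 2.1 Costs and $c$-ary segmentation

A *cost* is a real function $C$ on the intervals in $1{:}n$, with $C(\emptyset)=0$, that is *superadditive*:
$$C(I\cup J)\ge C(I)+C(J)\quad\text{for adjacent intervals } I,J.$$
Every minimized additive loss
$$C(I)=\min_i\sum_{t\in I}g_t(i)\tag{2}$$
is a cost, whether $i$ ranges over hidden states, regression coefficients or covariance matrices. A *segmentation* $\mathcal S$ of an interval is a partition into intervals. Its *cuts* are the boundaries between neighbours. For $\lambda>0$, put
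$$C_\lambda(\mathcal S):=\sum_{S\in\mathcal S}C(S)+\lambda(\#\mathcal S-1).$$

For $c\ge2$, *$c$-ary segmentation* starts from $I=1{:}n$. It minimizes $C_\lambda$ over the segmentations of $I$ into at most $c$ intervals, breaking ties arbitrarily. If the minimizer is $\{I\}$, then $I$ is final. Otherwise each interval of the minimizer is treated in the same way.

The intervals visited are the *nodes* of a tree. Its *leaves* form the output $\widehat{\mathcal S}$.

### 2.2 Exact QATS

QATS visits the intervals from left to right, so the state $z$ just before the current interval $I$ is already final. If $I$ starts at $1$, let $z$ be a dummy state different from all others. For a path $x$ on $I$, put
$$\Phi_I(x\mid z):=\sum_{t\in I}g_t(x_t)+\lambda\,|(z,x)|,$$
where $(z,x)$ is the path $x$ preceded by $z$.

*Exact QATS* with penalty $\lambda>0$ minimizes $\Phi_I(\cdot\mid z)$ over paths with at most three segments. If the minimizer is constant, it becomes the output $\hat x$ on $I$. Otherwise its segments become the children of $I$ and are treated from left to right.

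For the symmetric model, this is the procedure in Section 2.1 of Mösching et al. (2023). Their final algorithm replaces the minimization by the optimistic search of Kovács et al. (2020).

### 2.3 Computational complexity

If the tree has $s$ leaves, it has at most $2s-1$ nodes. A standard range structure solves each local problem in $O(m^3\log n)$ operations. For every dyadic interval and every word of at most three states, store the least loss of a path that follows this word, allowing empty segments. Two adjacent tables combine in $O(m^3)$ operations, and every interval is a union of $O(\log n)$ dyadic ones.

Exact QATS thus has the same decoding complexity $O(sm^3\log n)$ as QATS. The tables do not depend on $\lambda$, but building them takes $O(m^3n)$ operations, against $O(mn)$ for cumulative sums. We claim no speedup over a single run of Viterbi.

## 3 Theoretical analysis

### 3.1 Comparison with the global optimum

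Let $\rho_c$ be the infimum of all $\rho$ such that $c$-ary segmentation satisfies
$$C_\lambda(\widehat{\mathcal S})\le\min_{\mathcal S}C_{\rho\lambda}(\mathcal S)$$
for all $n$, all costs, all $\lambda>0$ and all ways of breaking ties.

**Theorem 3.1.** *We have $\rho_2=\infty$ and $\rho_3=5$. For every $c\ge3$,*
$$2+\frac1{c-2}\le\rho_c\le2+\frac3{c-2}.$$

For nonnegative costs, ternary segmentation is therefore a $5$-approximation of the dynamic program. The theorem says more: the additive loss is at most $4\lambda$ per cut of the optimal segmentation, however long the sequence is.

The lower bounds use costs of the form (2). For $c\ge3$, the number of states in these examples grows with $n$.

**Theorem 3.2.** *For any $m$, any real losses $g_t(i)$ and any $\lambda>0$, exact QATS satisfies*
$$\sum_t g_t(\hat x_t)+\lambda|\hat x|\le\min_x\Big\{\sum_t g_t(x_t)+6\lambda|x|\Big\}.$$
*In the symmetric model, if the Viterbi path has $s$ segments, then $\log\Lambda(\hat x)\ge\max_x\log\Lambda(x)-5\lambda(s-1)$.*

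The method of Barron and Cover (1991) turns this into a risk bound that requires neither separated states nor a correct model. Let $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, and let $\mathrm{KL}$ be the Kullback–Leibler divergence.

**Corollary 3.3.** *Let $Y_1,\dots,Y_n$ be independent with arbitrary densities $f_t^*$. Exact QATS with $\lambda=2\log(mn)$ satisfies*
$$\mathbb E\sum_t d_H^2(f_t^*,f_{\hat x_t})\le\min_x\Big\{\sum_t\mathrm{KL}(f_t^*,f_{x_t})+6\lambda|x|\Big\}+2\log(em).$$

### 3.2 Misclassification risk

Corollary 3.3 allows logarithmically many errors per change. Removing the logarithm requires a different argument, and the following condition.

**Assumption 1.** The number $m\ge2$ is fixed, and $f_1,\dots,f_m$ are fixed positive densities of distinct distributions. For all $i,j,u$, the variable $\log(f_i/f_j)(Y)$ with $Y\sim f_u$ has a finite moment generating function near zero.

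Gaussian and Poisson emissions with distinct parameters qualify. A true state may be equally far from two wrong ones, as happens for equally spaced Gaussian means.

**Theorem 3.4.** *Under Assumption 1 there are constants $\beta_0,\lambda_0$, depending only on the densities, with the following property. Fix any hidden path and any one of its segments, of length $N$. If $\lambda\ge\lambda_0$, the expected number of points of this segment that exact QATS misclassifies is at most*
$$\beta_0\big(1+\lambda^2N^{-1/2}+N^2e^{-2\lambda}\big).$$

The bound does not depend on $n$, on the rest of the path, or on the depth of the recursion.

**Theorem 3.5.** *Let Assumption 1 hold and let $K\ge1$. There are constants $\alpha,\beta,p_0>0$, depending only on $K$ and the densities, such that the following holds for $1/n\le p\le p_0$. Let $X$ be a homogeneous Markov chain with any initial distribution and with $p/K\le1-p_{ii}\le Kp$ for all $i$. If*
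$$\log(1/p)-K\le\lambda\le K\log(1/p),$$
*then exact QATS satisfies*
$$\alpha np\le\inf_{\tilde x}\mathbb E\,d(\tilde x,X)\le\mathbb E\,d(\hat x,X)\le\beta np,$$
*where the infimum is over all decoders.*

This covers the symmetric model with its own penalty from (1). The true chain need not be symmetric, and only the order of its exit probabilities has to be known.

### 3.3 Optimistic search

**Proposition 3.6.** *Consider the symmetric model with emissions $\mathcal N(i,\sigma^2)$ and $p=(s-1)/(n-1)$, where $m\ge3$, $\sigma>0$ and $s\ge2$ are fixed. Run QATS with optimistic search as in Mösching et al. (2023), with $\nu=1/2$ and fixed $d_o\ge3$, $v_o$ and $n_{\mathrm{seeds}}$. For large $n$, its expected number of misclassified states is at least a positive constant times $\sqrt n$.*

In the same setting, Theorem 3.5 bounds the expected number of errors of exact QATS by a constant.

## 4 Discussion

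The greedy recursion in QATS costs a constant factor in the penalty on all data. Under Assumption 1 it also costs only a constant factor in the risk for slow chains. The approximate search can cost much more. Theorem 3.1 uses nothing but superadditivity, so it applies equally to the high-dimensional likelihoods that Mösching et al. (2023) suggest as an extension, provided their local problems are solved exactly.

Several constants remain open. We do not know $\rho_c$ exactly for $c\ge4$, nor whether the factor six in Theorem 3.2 is sharp. Theorem 3.5 gives the order of the Bayes risk but not its leading constant, and it is not uniform over emission densities that approach each other.

## Appendix A: Proof of Theorem 3.1

By scaling, let $\lambda=1$.

### A.1 Two inequalities

Let $c\ge3$ and fix a reference segmentation $\mathcal S$. For an interval $I$, let $k(I)$ be the number of reference cuts strictly inside $I$. They divide $I$ into $k(I)+1$ *cells*. Let $C^*(I)$ be the sum of the costs of these cells. Then $C^*$ is again superadditive. Call $I$ *pure* if $k(I)=0$.

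For a node $I$, let $T(I)$ be the value of $C_1$ at the segmentation of $I$ into leaves, and put
$$L(I):=T(I)-C^*(I).$$
With $\theta:=3/(c-2)$, the upper bound asserts that $L\le(2+\theta)k$ at the root.

**Lemma A.1.** *Let $\mathcal F$ be a segmentation of a node $I$ into at most $c$ intervals, each of which is pure or a node. Then*
$$L(I)\le\#\mathcal F-1+\sum_{M\in\mathcal F:\,k(M)\ge1}L(M).$$
*In particular, $L(I)\le k(I)$ if $k(I)\le c-1$.*

*Proof.* For a node $J$, let $\gamma(J)\ge0$ be $C(J)$ minus the minimum found at $J$. By telescoping, $C(J)-T(J)$ is the sum of $\gamma$ over all nodes contained in $J$. Hence $T\le C$, which settles the case $\mathcal F=\{I\}$.

Otherwise, the non-pure members $M$ of $\mathcal F$ have disjoint subtrees that do not contain $I$. Thus
$$C(I)-T(I)\ge\gamma(I)+\sum_M\big(C(M)-T(M)\big).$$
Now use $\gamma(I)\ge C(I)-C_1(\mathcal F)$ and $C^*(I)\ge\sum_{J\in\mathcal F}C^*(J)$. For the last assertion, let $\mathcal F$ consist of the cells of $I$. ∎

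The members of $\mathcal F$ may lie at any depth below $I$. The lemma therefore charges many levels of the recursion as a single step.

**Lemma A.2.** *If $I$ is a leaf with $k=k(I)\ge2$, then $L(I)\le2(k-1)$.*

*Proof.* Let $J_0,\dots,J_k$ be the cells, and put $P_a=J_0\cup\dots\cup J_a$. For $1\le a\le k-1$, superadditivity and the stopping rule give
$$C(P_a)+C(I\setminus P_a)\le C(I)\le C(P_{a-1})+C(J_a)+C(I\setminus P_a)+2.$$
Hence $C(P_a)\le C(P_{a-1})+C(J_a)+2$. Sum this over $a\le k-2$, and insert the result into the right-hand inequality for $a=k-1$. ∎

### A.2 The upper bound

Call a node *single* if $k=1$ and *large* if $k\ge2$. Lemma A.1 deals with all nodes that are not large. For a large node, define
$$\Delta(I):=2(k(I)-1)+\theta(k(I)-2)-L(I).$$
It suffices to prove $\Delta(I)\ge0$.

**Fronts.** A *front* of a large node $I$ is a segmentation of $I$ into pure intervals and nodes strictly contained in $I$. A *hit* is a cut of the front that is also a reference cut. If the front has $b$ large nodes, $a$ single nodes and $h$ hits, its *rank* is
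$$\tau:=2b+a+h-2=(k(I)-2)-\sum_{M\text{ large}}(k(M)-2).$$
The rank is nonnegative. Ranks add when a large node is replaced by one of its own fronts.

To *reduce* a front, apply the following moves to neighbours not separated by a hit, for as long as possible.

- Replace two pure intervals by their union.
- Replace a pure interval and a single node by the two cells of their union.

Each move lowers $\#\mathcal F+a$, so the process ends. The moves preserve the rank and the large nodes, and they do not increase $\#\mathcal F$.

In a reduced front, the large nodes and the hits leave $b+h+1$ gaps, some of which may be empty. Each gap either is one pure interval or consists only of single nodes, possibly none. Let $e$ be the number of gaps of the second kind. Then
$$\#\mathcal F=(b+h+1-e)+a+b=\tau+3-e.\tag{3}$$
Suppose that $\#\mathcal F\le c$. Apply Lemma A.1, using $L\le1$ for single nodes and $k(I)=a+h+\sum_{M\text{ large}}k(M)$. This gives
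$$\Delta(I)\ge\theta\tau+h+e-2+\sum_{M\text{ large}}\Delta(M).\tag{4}$$

**Choice of fronts.** Call a large node *terminal* if it is a leaf or if $k\le c-1$. For a terminal node, let $\mathcal F(I)$ consist of its cells; this front has rank $k-2$.

For any other large node, consider the reduced fronts with at most $c$ intervals. One is obtained by reducing the front formed by the children. Let $\mathcal F(I)$ have maximal rank among them and, subject to this, minimal total length of large nodes.

In both cases let $\tau(I)$ be the rank of $\mathcal F(I)$, and put $w(I):=\min\{\theta\tau(I),3\}$. If $I$ is not terminal and $M\in\mathcal F(I)$ is large, then
$$w(I)+w(M)\ge3.\tag{5}$$
To see this, substitute $\mathcal F(M)$ for $M$ and reduce. If $\tau(M)>0$, the rank increases. If $\tau(M)=0$, then $\mathcal F(M)$ has at most one large node, so the total length of large nodes decreases. In either case, the choice of $\mathcal F(I)$ forces the new front to have more than $c$ intervals. By (3), $\tau(I)+\tau(M)\ge c-2$, which gives (5).

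**Induction.** We show, from the leaves upwards, that
$$\Delta(I)\ge0,\qquad\text{and}\qquad\Delta(I)\ge\max\{w(I)-1,\tfrac12\}\ \text{ if }w(I)>0.\tag{6}$$

If $k\le c-1$, Lemma A.1 gives $\Delta(I)\ge(1+\theta)(k-2)$, which implies (6). If $I$ is a leaf with $k\ge c$, Lemma A.2 gives $\Delta(I)\ge3$, which also implies (6).

Now let $I$ be non-terminal and write $w=w(I)$. By (5) and the induction hypothesis, every large $M\in\mathcal F(I)$ has $\Delta(M)\ge\max\{2-w,0\}$. We apply (4) to $\mathcal F(I)$.

*Case $h+e\ge1$.* If $b=0$, then $\tau=k-2\ge c-2$, so $\Delta(I)\ge2$. If $b\ge1$, then
$$\Delta(I)\ge w-1+\max\{2-w,0\}=\max\{1,w-1\}.$$

*Case $h=e=0$.* Here $a=0$ and $\tau=2b-2$. By (3), $\tau\le c-3$, so $w<3$. Hence $w(M)>0$ and $\Delta(M)\ge\max\{2-w,\frac12\}$ for each large $M$. If $b=1$, then $w=0$ and $\Delta(I)\ge-2+2=0$. If $b\ge2$, then
$$\Delta(I)\ge w-2+2\max\{2-w,\tfrac12\}=\max\{2-w,w-1\}\ge\tfrac12.$$

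This proves (6) and the upper bound.

### A.3 The lower bounds

For $c=2$, take two states and $g_t(i)=1_{[i\ne x_t]}$, where $x$ has three segments of length $N$ with states $1,2,1$. A path with at most one jump is wrong on a whole segment. Binary segmentation therefore stops at once with cost $N$, whereas two cuts give a perfect fit. Thus $\rho_2=\infty$.

For $c\ge3$ we use two examples with a common design. The sequence consists of a *head* followed by a *tail* of $r$ points. The head contains disjoint *pairs* of adjacent points and ends with a pair. The second point of each pair is *marked*. The reference $\mathcal S$ cuts each pair in the middle and separates head from tail.

There are nested intervals $1{:}n=I_0\supset\dots\supset I_{r-1}$. The interval $I_{j+1}$ is obtained from $I_j$ by dropping its last point and an initial part of the head. Each state is supported on an interval and has a prohibitively large loss elsewhere:

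- each $S\in\mathcal S$ supports a state with loss $0$;
- each pair supports a state with loss $1$ at both points;
- each $I_j$ supports a state $j$ with loss $K_j=(4n)^{r-j}$ at marked points and $0$ at the others.

Then $C\ge0$, the reference segments have cost zero, and any pair that becomes a node is split.

Let $j\le r-6$. Call a segmentation of $I_j$ *cheap* if it has at most $c$ intervals and $C_1<K_j$. A cheap segmentation uses none of the states $0,\dots,j$ at a marked point. Its last interval therefore lies in the tail, and any interval with two marked points lies in $I_{j+1}$.

*First example.* Put $q=c-2$. Let the head consist of $qr$ pairs, and let $I_{j+1}$ drop $q$ of them. The segmentation of $I_j$ into these pairs, $I_{j+1}$ and the last point is cheap.

In any cheap segmentation, the intervals meeting the first $2q$ points have length at most two. Two further intervals are needed for the rest of $I_j$. So the first $q$ intervals are the pairs, and the next one uses state $j+1$ at all remaining marked points. All cheap segmentations therefore tie, and the procedure may choose ours.

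It then makes $2q+1$ cuts for every $q$ pairs. Letting $r\to\infty$ gives $\rho_c\ge2+1/q$.

*Second example.* Let $c=3$ and let $r$ be even. The head consists of $r/2$ triples, each an unmarked point followed by a pair. Let $I_{j+1}$ drop the unmarked point if $j$ is even, and the pair if $j$ is odd. The segmentation into the dropped part, $I_{j+1}$ and the last point is cheap.

In any cheap segmentation, the first interval is a pair or has no marked point. The middle interval thus contains all marked points of $I_{j+1}$ and lies in $I_{j+1}$. It starts before $I_{j+2}$, so it uses state $j+1$. The first interval has cost zero for even $j$ and is the pair for odd $j$. Again all cheap segmentations tie.

Two steps and the split of the pair make five cuts per reference cut. Hence $\rho_3\ge5$. ∎

## Appendix B: Proofs of Theorem 3.2 and Corollary 3.3

**Proof of Theorem 3.2.** Let $\lambda=1$, let $C$ be given by (2), and take the segments of $x$ as the reference. For a node $I$ with previous state $z$, now put $T(I):=\Phi_I(\hat x_I\mid z)-1$ and $L(I):=T(I)-C^*(I)$. At the root, $T$ is the left-hand side of the theorem.

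Let $A_1(I)$ and $A_3(I)$ be the minima of $\Phi_I(\cdot\mid z)-1$ over paths with at most one and at most three segments. Then $A_3\le A_1$ and $C-1\le A_1\le C$. At a leaf, $T=A_3=A_1$. At a node with $N$ children $J$,
$$T(I)=N-1+\sum_JT(J),\qquad A_3(I)\ge N-1+\sum_JA_1(J).$$
The inequality holds because the first child has the same previous state as $I$, and $A_1\le C$ for the others. By induction, for every node $I$ and every node $M\subsetneq I$,
$$T(I)\le A_3(I)\le A_1(I),\qquad A_3(I)-T(I)\ge A_1(M)-T(M).\tag{7}$$

We obtain four bounds.

(a) If $k(I)\le2$, then $L(I)\le k(I)$, since $T\le A_3$.

(b) At an internal node, $L(I)\le2+\sum_JL(J)$.

(c) If $M\subsetneq I$ is a node with $k(M)=k(I)$, then $L(I)\le L(M)+3$. Indeed, the parts $P,Q$ of $I$ on either side of $M$ are pure or empty, and $A_3(I)\le C(P)+C(M)+C(Q)+2$. Combine this with (7) and $A_1(M)\ge C(M)-1$.

(d) At a leaf with $k\ge1$, $L(I)\le2k$. Let $i$ be its state and $J_0,\dots,J_k$ its cells. Overwriting one cell with its best state yields at most three segments, so it cannot lower $\Phi_I$. Thus the loss of $i$ exceeds $C$ by at most $2$ on each inner cell, by at most $1$ on $J_k$, and by at most $2-1_{[i\ne z]}$ on $J_0$. Summing gives (d).

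We claim that $L(I)\le6k-5$ whenever $k=k(I)\ge1$. For $k\le2$ this follows from (a). For $k\ge3$, let $M\subseteq I$ be the smallest node with $k(M)=k$. If $M$ is a leaf, then $L(I)\le2k+3\le6k-5$.

Otherwise, the children of $M$ contain $k_1,k_2,\dots$ reference cuts, with each $k_i<k$ and $\sum_ik_i\le k$. By (a), (b), (c) and induction,
$$L(I)\le5+\sum_{i:\,k_i\ge1}(6k_i-5).$$
This is at most $6k-5$ if the sum has two or more terms. It is at most $6(k-1)$ if it has one term, and it equals $5$ if it has none. The claim follows. Together with (a) for $k=0$, it proves the first assertion. The second follows from (1). ∎

**Proof of Corollary 3.3.** Put
$$Z(x)=\sum_t\log(f_{x_t}/f_t^*)(Y_t),\qquad B(x)=-\sum_t\log\int\sqrt{f_t^*f_{x_t}}.$$
Then
$$\mathbb E\sum_{x'}e^{B(x')+(Z(x')-\lambda|x'|)/2}=m\big(1+(m-1)e^{-\lambda/2}\big)^{n-1}\le em.$$
Keep only the term $x'=\hat x$. For any fixed $x$, Theorem 3.2 gives $Z(\hat x)-\lambda|\hat x|\ge Z(x)-6\lambda|x|$. Jensen's inequality then yields
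$$2\,\mathbb EB(\hat x)\le-\mathbb EZ(x)+6\lambda|x|+2\log(em).$$
Finally, $d_H^2(f,f')\le-2\log\int\sqrt{ff'}$. ∎

## Appendix C: Proofs for Section 3.2

Fix the hidden path and a segment $S$ with state $u$. Shift indices so that $S=1{:}N$. The symbol $\lesssim$ hides constants depending only on the densities, and $\lambda$ is taken large.

### C.1 Notation and typical noise

For a path $x$ on an interval $J\subseteq S$, put $Z(x)=\sum_{t\in J}\log(f_{x_t}/f_u)(Y_t)$. Write $Z_i(J)$ when $x$ is constant and equal to $i$. Choose $D>0$ with $\int\sqrt{f_if_j}\le e^{-D}$ for all $i\ne j$. Markov's inequality gives
$$\mathbb P(Z(x)\ge v)\le\exp\big(-v/2-D\,\#\{t:x_t\ne u\}\big).\tag{8}$$

Let $W=\lceil6\lambda/D\rceil$. Let $\mathcal G$ be the event that, for all $i\ne u$ and all intervals $J\subseteq S$,
$$Z_i(J)<2\lambda,\qquad\text{and}\qquad Z_i(J)<-8\lambda\ \text{ if }\#J\ge W.$$
For each left endpoint of $J$, apply the maximal inequality for likelihood ratio martingales to the first condition and (8) to the second. This gives
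$$\mathbb P(\mathcal G^c)\lesssim Ne^{-2\lambda}.\tag{9}$$

An interval in $S$ is an *excursion* if it carries a path $x$ such that $x$ is not identically $u$, no $u$-segment of $x$ is longer than $4W$, and $Z(x)\ge\lambda|x|$. An interval is *suspect* if it is an excursion or the union of two adjacent excursions. This depends only on the observations in the interval.

**Lemma C.1.** *The probability $q_d$ that a given interval of length $d$ is suspect satisfies $q_d\lesssim(1+d)^{-8}$.*

*Proof.* Let $q_d'$ be the corresponding probability for excursions, and put $A=m\sum_{d\ge1}(1+d)^8e^{-Dd}$. Sum (8) over the number $j$ of jumps and over the states and lengths $d_i$ of the segments. Since $1+\sum d_i\le\prod(1+d_i)$,
$$Q:=\sum_d(1+d)^8q_d'\le A+\sum_{j\ge1}e^{-\lambda j/2}\big(A+(1+4W)^9\big)^{j+1}\lesssim1.$$
By independence, $\sum_d(1+d)^8q_d\le Q+Q^2$. ∎

For $a\in0{:}N$, let $R(a)$ be the sum of the lengths of all suspect intervals that end at $a$ or start at $a+1$. Put $\bar a=\min(a,N-a)$.

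Call $a\in1{:}(N-1)$ an *anchor* if, for some $i\ne j$, it maximizes $a'\mapsto Z_i(1{:}a')-Z_j(1{:}a')$ over $0{:}N$. Let $\mathcal A$ be the set of anchors.

### C.2 Location of the errors

**Lemma C.2.** *On $\mathcal G$, if $N>12W$, the number of errors in $S$ is at most*
$$2\sum_{a\in\mathcal A\cup\{0,N\}}R(a)+\sum_{a\in\mathcal A}\bar a\,1_{[\bar a\le6W]}.$$

*Proof.* Consider a step that cuts strictly inside $S$. Let $I$ be its node, $z$ its previous state, $x^*$ its optimal path, and $U=I\cap S$. Call the step *regular* if some segment of $x^*$ is contained in $U$.

*Irregular steps.* In an irregular step there is exactly one cut inside $U$, and both adjacent segments extend beyond $S$. Hence $U=S$, so this is the first step that cuts inside $S$. The cut can be moved anywhere in $0{:}N$ without changing the number of jumps. It therefore lies at an anchor.

If such a step occurs, call the two sides of its cut the *parts* of $S$. Otherwise $S$ is the only part. Every step that cuts inside a part is regular. A part of length at most $6W$ is covered by the last sum in the lemma. Fix a longer part $U_0$.

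*Regular steps.* Suppose the step is regular and $\#U>3W$. Overwriting $x^*$ by $u$ on $U$ leaves at most three segments and adds at most two jumps. Hence $Z(x_U^*)\ge-2\lambda$.

On $\mathcal G$, every segment of $x_U^*$ with a state other than $u$ is thus shorter than $W$. Otherwise we would have $Z(x_U^*)<-8\lambda+4\lambda$. So $x_U^*$ has a $u$-segment. It has only one: with two, $x^*$ would have states $(u,i,u)$, and on $\mathcal G$ the constant path $u$ would be better.

Consequently, $U$ consists of a left flank, a $u$-segment $U'$, and a right flank. Each flank may be empty, is shorter than $2W$, and carries only states other than $u$.

Start from $U_0$ and pass from $U$ to $U'$ at each step that cuts inside $U$. Stop when $U$ is never cut again or when $\#U\le3W$. We show that the left flanks together, and the right flanks together, are each empty or suspect.

*Right flanks.* Extending the $u$-segment over a nonempty right flank $F$ creates no new segment. It removes $|x_F^*|+1$ jumps and adds at most one, so $Z(x_F^*)\ge\lambda|x_F^*|$.

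After the first nonempty right flank, every further one ends where its node ends. No jump is then added, and $Z(x_F^*)\ge\lambda(|x_F^*|+1)$. Concatenating the paths $x_F^*$ shows that the union of the right flanks is an excursion.

*Left flanks.* The first nonempty left flank is an excursion by the same argument. Every further nonempty left flank $F$ begins where its node begins, and is a union of children of that node. Extending the $u$-segment over $F$ shows that
$$Z(x_F^*)-\lambda|(z,x_F^*)|\ge\lambda1_{[z=u]}.$$
By (7), on each child the final path is at least as good as every constant path. Thus $\Phi_F(\hat x_F\mid z)\le\Phi_F(x_F^*\mid z)$, and
$$Z(\hat x_F)-\lambda|(z,\hat x_F)|\ge\lambda1_{[z=u]}.\tag{10}$$
This rules out $\hat x_F\equiv u$, whether or not $z=u$.

Let $V$ be the union of these further flanks, if there are any. Each flank is shorter than $2W$, so no $u$-segment of $\hat x_V$ is longer than $4W$. Since $z$ is the value of $\hat x$ just before $F$, summing (10) gives $Z(\hat x_V)\ge\lambda|\hat x_V|$. So $V$ is an excursion, and the union of all left flanks is suspect.

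*Conclusion.* If the process stops with $\#U>3W$, then $U$ lies in a leaf. That leaf has state $u$. Otherwise, overwriting $U$ by $u$ would gain more than $8\lambda$ and add at most two jumps. All errors in $U_0$ then lie in the flanks.

If the process stops with $\#U\le3W$, the flanks cover at least half of $U_0$. In both cases, the number of errors in $U_0$ is at most twice the total length of the flanks. ∎

### C.3 Proof of Theorem 3.4

We use the following bound of Kozlov (1976). If $(V_t)$ is a random walk from zero with i.i.d. centred increments of finite positive variance, then for all $v\ge0$ and $r\ge0$,
$$\mathbb P\big(\max_{t\le r}V_t\le v\big)\le\text{const}\cdot\frac{1+v}{\sqrt{r+1}}.\tag{11}$$

Fix $i\ne j$ and put $\xi_t=\log(f_i/f_j)(Y_t)$. These variables are nondegenerate by Assumption 1. Let $E_a$ be the event that $a$ is an anchor for this pair. It is the intersection of two independent events: all sums of $\xi$ over intervals in $S$ ending at $a$ are nonnegative, and all such sums starting at $a+1$ are nonpositive.

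If $\mathbb E\xi_1\ne0$, Chernoff's bound gives $\mathbb P(E_a)\le e^{-\delta\bar a}$ for some $\delta>0$. By the Cauchy–Schwarz inequality and Lemma C.1,
$$\sum_a\mathbb E\big[1_{E_a}(R(a)+\bar a)\big]\lesssim\sum_ae^{-\delta\bar a/2}\Big(\bar a+\sum_dd\sqrt{q_d}\Big)\lesssim1.$$

If $\mathbb E\xi_1=0$, put $\omega_a=\{(a+1)(N-a+1)\}^{-1/2}$. Then $\sum_a\omega_a\lesssim1$ and $\omega_a\le N^{-1/2}$, and (11) gives $\mathbb P(E_a)\lesssim\omega_a$.

Let $J=(a+1){:}(a+d)\subseteq S$ and $V=\sum_{t\in J}\xi_t$. Condition on the observations in $J$. Apply (11) to the left of $a$ and to the right of $J$, using $N-a+1\le(1+d)(N-a-d+1)$. This yields
$$\mathbb P(E_a,\ J\text{ suspect})\lesssim\omega_a\sqrt{1+d}\;\mathbb E\big[(1+|V|)1_{[J\text{ suspect}]}\big]\lesssim\omega_a(1+d)\sqrt{q_d}.$$
The same holds for intervals ending at $a$. Therefore
$$\sum_a\mathbb E[1_{E_a}R(a)]\lesssim1,\qquad\sum_{a:\,\bar a\le6W}\bar a\,\mathbb P(E_a)\lesssim W^2N^{-1/2}.$$

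Lemma C.1 also gives $\mathbb E[R(0)+R(N)]\lesssim1$. Sum over the pairs $(i,j)$ and apply Lemma C.2. By (9), the event $\mathcal G^c$ contributes $\lesssim N^2e^{-2\lambda}$. Finally, if $N\le12W$, there are at most $N\lesssim W^2N^{-1/2}$ errors in any case. ∎

### C.4 Proof of Theorem 3.5

Constants may now also depend on $K$. Continue the chain beyond time $n$. A segment starts at a given $t\ge2$ with probability at most $Kp$. Given its start and its state, its holding time $G$ is geometric with parameter in $[p/K,Kp]$. Hence $\mathbb EG^2\lesssim p^{-2}$.

Any positive integer variable that takes each value $d<1/p$ with probability at most $Kp$ has a moment of order $-1/2$ that is $\lesssim\sqrt p$. This applies to $G$. It also applies to the length of the last segment of $X_{1:n}$, because $n\ge1/p$. Summing Theorem 3.4 over the segments gives
$$\mathbb E\,d(\hat x,X)\lesssim(1+np)\big(1+\lambda^2\sqrt p+p^{-2}e^{-2\lambda}\big)\lesssim np.$$

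For the lower bound, we use the standard device of revealing all states other than $X_t$, where $1<t<n$. If $X_{t-1}=i\ne j=X_{t+1}$, the values $X_t=i$ and $X_t=j$ have prior weights $p_{ii}p_{ij}$ and $p_{ij}p_{jj}$. Every decoder therefore errs at $t$ with probability at least
$$\sum_i\mathbb P(X_{t-1}=i)\sum_{j\ne i}p_{ij}\min(p_{ii},p_{jj})\int\min(f_i,f_j)\gtrsim p.$$
Summing over $t$ completes the proof. ∎

## Appendix D: Proof of Proposition 3.6

First run QATS on data drawn from the constant path $2$. We claim that, with probability tending to one, this path is the unique optimum among paths with at most three segments. In that event QATS returns it after one iteration.

By the maximal inequality, some path with states $(2,i,2)$ does at least as well with probability at most $mne^{-2\lambda}\to0$. Every other competitor has at most one segment with state $2$. It is thus determined by its sequence of states and the lengths of its other segments. By (8), these competitors contribute $O(e^{-\lambda/2}+e^{-Dn})$, which proves the claim.

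Divide $1{:}n$ into $B$ blocks of nearly equal length. The first iteration calls optimistic search at most $1+2v_on_{\mathrm{seeds}}$ times. Within a call, each new probe bisects the longer of the two sides of the current point. A rejected probe discards at least a quarter of the search interval. An accepted probe becomes the midpoint of the new interval, so the next probe discards at least a quarter. Both statements hold up to rounding.

The probes of one call therefore meet $O(\log B)$ blocks. Every evaluated path jumps only at or next to probes and seeds. For a sufficiently large constant $B$, all evaluated paths are thus constant on some block.

By the pigeonhole principle, for large $n$ there is a fixed block $U$ with the following property. With probability at least $1/(2B)$, all evaluated paths are constant on $U$ and the output is the constant path $2$.

Now add to the data a vector that is supported on $U$ and sums to zero. This changes the Gaussian log-likelihoods of all paths constant on $U$ by the same amount. On the event above, every comparison, and hence the output, is unchanged.

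Let $x$ equal $2$, except for $a$ ones immediately followed by $b$ threes inside $U$, where $a\ge\#U/4$ and $|a-b|\le\sqrt n$. Put
$$\tilde x=x-\frac{b-a}{\#U}\,1_U.$$
Then $\tilde x-2$ is supported on $U$ and sums to zero. So data with mean $\tilde x$ lead to the constant output with probability at least $1/(2B)$. Since $\|x-\tilde x\|_2^2\le2B$, the Cauchy–Schwarz inequality shows that data with mean $x$ do so with probability at least $(2B)^{-2}e^{-2B/\sigma^2}$.

There are of order $n^{5/2}$ such paths $x$, each with prior probability of order $n^{-3}$. On each of them the constant output makes of order $n$ errors. The expected number of errors is therefore at least of order $\sqrt n$. ∎
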